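# Exact Competitive Learning Vector Quantization in Logarithmic Parallel Time near a Nondegenerate Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Average Competitive Learning Vector Quantization* (ACLVQ) changes the recursion of the *Competitive Learning Vector Quantization* (CLVQ) in a way that lets its competitive phase run in parallel. We ask whether the change is necessary.

Fix the dimension and the number of codewords. Let the samples be i.i.d. with an exponentially decaying density, and let the gains be of order $k^{-c}$, $0<c\le1$. We give a scheme that returns exactly the first $K$ iterates of the CLVQ with $O(K)$ operations on real numbers. Suppose that the Hessian of the distortion is positive definite and Hölder continuous at a given stationary quantizer. Then, almost surely on the event that the CLVQ converges to this quantizer, the parallel time is $O(\log K)$. Both orders are optimal.

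For bounded sources with uniformly bounded one-dimensional marginal densities and gains of order $1/k$, a simpler scheme needs $O(\log^2K)$ expected rounds, with no convergence assumption. For arbitrary samples, with the dimension and the number of codewords part of the input, the problem is P-complete.

**Keywords:** Optimal quantization, Stochastic algorithms, Parallel complexity, Coupling.

**MSC:** 94A29, 62L20, 68W10, 68Q17

## 1. Introduction

Quantization replaces a probability distribution on $\mathbb R^d$ by $n$ well chosen points, called codewords [7]. Beyond dimension one, these points are often computed by stochastic approximation, and the basic method is the CLVQ, or online $k$-means [15]. At each step a *competitive* phase finds the codeword nearest to a new sample. A *learning* phase then moves that codeword toward the sample.

Each winner depends on the earlier moves. Salomón, Fort and Lozada Chang [18] weaken this dependence in their ACLVQ, which freezes the codebook during a batch and moves each codeword toward the mean of the samples it wins. They conclude that this competitive phase can be parallelized, while the recursion prevents it for the CLVQ. But the ACLVQ follows a different trajectory, and they report a loss of accuracy for very large batches. This suggests our question: *how much parallel time does the CLVQ trajectory itself require?*

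Asynchronous versions of the CLVQ [16] also change the trajectory. The closest exact method we know is EPOC [4]. It guesses the labels of a batch of an online clustering rule from a frozen codebook, reconstructs the intermediate states, checks all labels in parallel, and repeatedly repairs the earliest mismatch.

Exact fixed point methods have been analysed for single-site dynamics [14] and Metropolis chains [8]. At fixed dimension, those bounds remain linear in the number of steps. Newton's method on whole trajectories [2, 13] takes time $O(\log^2K)$ for stable differentiable recursions [6], but a CLVQ step is discontinuous across every Voronoï boundary. We know of no earlier polylogarithmic time bound with near-linear work for the CLVQ.

We obtain time $O(\log K)$ with work $O(K)$, and show that neither order can be improved. The result is asymptotic in $K$, for fixed $n$ and $d$, light-tailed densities and polynomially decreasing gains. Like the central limit theorem used in [18], it holds on the event of convergence to a nondegenerate minimum. We also require a Hölder continuous Hessian there.

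The proof rests on two properties of the CLVQ near such a minimum.

- A bounded number of linear recursions predict the trajectory almost to the size of a single step. Very few winners then remain in doubt.
- Two trajectories fed with the same samples soon choose the same winners. The remaining doubts can therefore be settled separately in short overlapping windows.

Several devices are borrowed. The prediction is a quasi-Newton form of [2, 13], with an estimated Hessian of the distortion in place of the Jacobian of the update. Verification and repair are as in [4]. Safe and ambiguous samples are separated in [17]. Parallel evaluation of a finite automaton goes back to [12], and the use of coalescence in parallel simulation to works such as [1]. The concave distance in Lemma 3.3 follows an idea of Eberle [3].

Section 2 describes the scheme and states the main theorem, which is proved in Section 3. Section 4 gives a nonasymptotic bound that needs no convergence. Section 5 concludes, and Appendix A treats arbitrary samples.

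## 2. The Parallel Competitive Learning Vector Quantization

### 2.1. Quadratic vector quantization

Let $n\ge2$. A codebook is a point $x=(x^1,\dots,x^n)\in(\mathbb R^d)^n$, with Euclidean norm $|x|$. Let $\mathcal O$ be the set of codebooks with distinct codewords.

**Definition 2.1.** ***Winner and margin.*** *The winner $w(x,\xi)$ is the smallest index of a codeword nearest to $\xi$. The margin $\mu(x,\xi)$ is the difference between the second smallest and the smallest of the distances $|\xi-x^i|$.*

If $l=w(x,\xi)$ differs from $i=w(y,\xi)$, the triangle inequality gives

$$\mu(x,\xi)\le|\xi-x^i|-|\xi-x^l|\le|x^i-y^i|+|x^l-y^l|\le2|x-y|.\tag{1}$$

For $\xi$ with distribution $\mathbb P$, put

$$g(x)=\tfrac12\,\mathbb E\min_i|\xi-x^i|^2,\qquad G^i(x,\xi)=(x^i-\xi)\mathbf 1_{\{w(x,\xi)=i\}}.$$

If $\mathbb P$ has a density and a second moment, dominated convergence gives $\nabla g(x)=\mathbb E\,G(x,\xi)$ on $\mathcal O$.

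### 2.2. The classical algorithm and the model of computation

Let $(\xi_k)$ be i.i.d. with distribution $\mathbb P$ and natural filtration $(\mathcal F_k)$. Let the gains $\gamma_k\in(0,1)$ and the initial codebook $X_0\in\mathcal O$ be deterministic. Write $\Phi_k(x,i)$ for the codebook obtained from $x$ by replacing $x^i$ with $(1-\gamma_k)x^i+\gamma_k\xi_k$. The map $\Phi_k(\cdot,i)$ is affine and $1$-Lipschitz. The CLVQ is

$$W_k=w(X_{k-1},\xi_k),\qquad X_k=\Phi_k(X_{k-1},W_k)=X_{k-1}-\gamma_kG(X_{k-1},\xi_k).\tag{2}$$

We use a parallel random access machine with concurrent reads and real registers. An arithmetic operation, a comparison, an integer part or a memory access costs one unit. Branches and addresses depend on the samples only through comparisons and integer parts. The samples, the gains and the deterministic parameters of the scheme are in memory at the start. *Time* is the number of parallel steps and *work* is the total number of operations.

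All partial products of $L$ elements under an associative operation of constant cost can be computed in time $O(\log L)$ and work $O(L)$ [11, 12]. Such a *prefix computation* solves any affine recursion in fixed dimension. It can also list the indices having a given property, or find the first of them.

In particular, given $X_a$ and labels $v=(v_k)_{a<k\le b}$, one prefix computation gives

$$X^{[v]}_a=X_a,\qquad X^{[v]}_k=\Phi_k(X^{[v]}_{k-1},v_k).$$

By induction on $k$, the labels are the true winners if and only if

$$v_k=w(X^{[v]}_{k-1},\xi_k)\quad\text{for all }a<k\le b.\tag{3}$$

This test is parallel, so the difficulty lies entirely in finding the labels.

### 2.3. The parallel scheme

We make the following assumptions.

- **(A1)** $\mathbb P$ has a density bounded by $C_0e^{-c_0|\xi|}$, for some $C_0,c_0>0$.
- **(A2)** $\kappa^{-1}k^{-c}\le\gamma_k\le\kappa k^{-c}$, for some $\kappa\ge1$ and $0<c\le1$.
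- **(A3)** $x^*\in\mathcal O$ satisfies $\nabla g(x^*)=0$, and $g$ is $C^2$ near $x^*$. The matrix $H=\nabla^2g(x^*)$ is positive definite, and $\|\nabla^2g(x)-H\|=O(|x-x^*|^\alpha)$ for some $0<\alpha\le1$.

The distributions and gains used in the experiments of [18] satisfy (A1) and (A2). A simple case of (A3) is the optimal quantizer of the uniform distribution on $[0,1]$.

The scheme has one parameter $\theta>0$, and uses neither $\mathbb P$ nor $x^*$. Put $a_0=2$ and $a_{j+1}=\lceil a_j^{1+\theta}\rceil$. After computing $X_1$ and $X_2$ directly, it treats the *epochs* $(a,b]$ in order, where $a=a_j<K$ and $b=\min(a_{j+1},K)$. In each epoch it sets

$$\rho=a^{-c+\theta},\quad h=a^{-c-7\theta},\quad \ell=\lceil a^{c+2\theta}\rceil,\quad m=\lceil a^{4\theta}\rceil,\quad J=\lceil4/\theta\rceil .$$

**Parallel CLVQ scheme (one epoch).**

1. *Estimate the Hessian.* Let $a'=\lfloor a/2\rfloor$. For each coordinate vector $u$ of $\mathbb R^{nd}$, put
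$$\widehat Hu=\frac{a^{1/4}}{a-a'}\sum_{a'<k\le a}\big[G(X_{a'}+a^{-1/4}u,\xi_k)-G(X_{a'},\xi_k)\big].$$

2. *Predict.* Let $Y^{(0)}_k=X_a$ for all $k$. For $r=0,\dots,J-1$, solve the affine recursion
$$Y^{(r+1)}_k=Y^{(r+1)}_{k-1}-\gamma_k\big[G(Y^{(r)}_{k-1},\xi_k)+\widehat H\,(Y^{(r+1)}_{k-1}-Y^{(r)}_{k-1})\big]\tag{4}$$
with $Y^{(r+1)}_a=X_a$. Put $Y=Y^{(J)}$.

3. *Screen.* Call $k$ *ambiguous* if $\mu(Y_{k-1},\xi_k)\le6\rho$.

4. *Resolve.* The *windows* are the sets $(t,t+2\ell]\cap(a,b]$, for $t=a$ and for those $t\in\{a+\ell,a+2\ell,\dots\}$ with $t+\ell<b$. The *reduced recursion* of a window starts from $Y_t$. It makes a true CLVQ step at each ambiguous index, and uses the label $w(Y_{k-1},\xi_k)$ at every other index $k$. Compute its labels by the table procedure below, in all windows simultaneously.

5. *Assemble and verify.* Keep all labels of the first window, and discard the first $\ell$ labels of each other window. This gives one label $v_k$ for each $k\in(a,b]$. If (3) holds, return $X^{[v]}$. If (3) fails or a table procedure aborted, run (2) sequentially on the epoch.

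**Table procedure (one window).** Let $k_1<\dots<k_s$ be the ambiguous indices, and let $z_j$ be the state of the reduced recursion just before step $k_j$. If $s=0$ there is nothing to do. If $s>m$, abort.

1. Compose the affine steps between ambiguous indices. This gives $z_1$ and maps $F_j$, each evaluated at constant cost, such that $z_{j+1}=F_j(z_j)$.

2. Let $[x]$ be $x$ rounded down to $h\mathbb Z^{nd}$. Let $\Gamma_j$ be the set of points of this lattice within $4\rho$ of $Y_{k_j-1}$ in each coordinate. Give each $x\in\Gamma_j$ a pointer to $[F_j(x)]$ if this point is in $\Gamma_{j+1}$, and to a sink otherwise. By repeated squaring, tabulate the $2^i$-th iterates of the pointers for $2^i\le m$.

3. An *attempt* starts from a known $z_j$, initially $z_1$. List the path of $[z_j]$ using the tables. Take the winners at its points as tentative labels, with label $1$ once the sink is reached. Compute the unrounded states from $z_j$ with these labels, and test them as in (3).

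4. If all tests succeed, stop. Otherwise correct the first wrong label and, if ambiguous indices remain, start a new attempt just after it. Abort if $J$ attempts do not suffice.

**Theorem 2.1.** ***Parallel complexity of the CLVQ.*** *Fix $n$ and $d$, and assume (A1)–(A3). For every sufficiently small $\theta>0$ there is a constant $C$ such that:*

1. *For every sequence of samples, the scheme returns exactly $X_1,\dots,X_K$, with work at most $CK$.*
2. *Almost surely on $\{X_k\to x^*\}$, its time is at most $C\log K$ for all large $K$.*

*Conversely, any algorithm in the same model that computes $X_K$ almost surely needs time at least $\log_2(K/n)$ and work at least $K/n-1$.*

The admissible range of $\theta$ and the constant $C$ depend on $n$, $d$ and the data in (A1)–(A3). The proof occupies the next section.

## 3. Running time of the scheme

### 3.1. Preliminaries

We use two standard facts. The first is Rosenthal's inequality [10, Theorem 2.12]. For martingale differences $D_j$ and $q\ge2$,

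$$\mathbb E\Big|\sum_jD_j\Big|^q\le C_q\Big[\mathbb E\Big(\sum_j\mathbb E(|D_j|^2\mid\mathcal F_{j-1})\Big)^{q/2}+\sum_j\mathbb E|D_j|^q\Big].\tag{5}$$

For vectors we apply it to each coordinate. The second follows from a union bound. If each of $L$ adapted events has conditional probability at most $p$ given the past, then

$$\Pr(\text{at least }j\text{ of them occur})\le\binom Ljp^j\le(eLp/j)^j.\tag{6}$$

Let $2\lambda$ be the least eigenvalue of $H$. Fix a closed ball $B\subset\mathcal O$, centred at $x^*$, on which $\nabla^2g\succeq\lambda I$.

**Lemma 3.1.** *For $x,y\in B$, $t>0$ and $q\ge1$,*

$$\Pr(\mu(x,\xi)\le t)\le Ct,\qquad \Pr(w(x,\xi)\ne w(y,\xi))\le C|x-y|,$$

$$\mathbb E|G(x,\xi)-G(y,\xi)|^q\le C_q|x-y|.$$

*Proof.* The distance from $\xi$ to the bisector of $x^i$ and $x^l$ is

$$\frac{\big||\xi-x^i|^2-|\xi-x^l|^2\big|}{2|x^i-x^l|}.\tag{7}$$

If $\mu(x,\xi)\le t$, this is at most $Ct(1+|\xi|)$ for some pair $i\neq l$. Such points occupy a volume at most $Ct(j+2)^d$ in the shell $j\le|\xi|<j+1$. Summing over $j$ with (A1) gives

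$$\mathbb E\big[(1+|\xi|)^q\,\mathbf 1_{\{\mu(x,\xi)\le t\}}\big]\le C_qt .$$

The first two claims follow, using (1). For the third, $|G(x,\xi)-G(y,\xi)|$ is at most $|x-y|$ when the winners agree, and at most $C(1+|\xi|)$ otherwise. $\square$

Every cell of $x^*$ has positive probability. Otherwise, moving its codeword could not increase $g$, whereas $x^*$ is a strict local minimum. By Lemma 3.1 we can therefore shrink $B$ so that, for some $p>0$,

$$\Pr(w(x,\xi)=w(y,\xi)=i)\ge p\qquad(x,y\in B,\ 1\le i\le n).\tag{8}$$

**Lemma 3.2.** *There is $\sigma\in(0,c/8)$ such that, almost surely on $\{X_k\to x^*\}$, the event*

$$E_a=\{|X_k-x^*|\le a^{-\sigma}\text{ for all }k\ge\lfloor a/2\rfloor\}$$

*occurs for all large $a$.*

*Proof.* Put

$$\varepsilon_k=\big(\nabla g(X_{k-1})-G(X_{k-1},\xi_k)\big)\mathbf 1_{\{X_{k-1}\in B\}}.$$

These are martingale differences with uniformly bounded conditional moments of every order. Let $U_0=0$ and $U_k=(1-\gamma_k)U_{k-1}+\gamma_k\varepsilon_k$.

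The weights $\gamma_j\prod_{j<l\le k}(1-\gamma_l)$ of the $\varepsilon_j$ in $U_k$ have sum at most $1$. With $\tau=\min(c,1/\kappa)$, each is at most

$$\kappa j^{-c}\Big(\frac{j+1}{k+1}\Big)^{1/\kappa}\le2\kappa k^{-\tau}.$$

Thus (5) gives $\mathbb E|U_k|^q\le C_qk^{-\tau q/2}$. By the Borel–Cantelli lemma, $|U_k|=O(k^{-\tau/4})$ almost surely.

Let $V_k=X_k-x^*-U_k$. On the convergence event, for large $k$,

$$V_k=(I-\gamma_kH_k)V_{k-1}+\gamma_k(I-H_k)U_{k-1},$$

where $H_k$ is the average of $\nabla^2g$ over the segment from $x^*$ to $X_{k-1}$. Hence

$$|V_k|\le(1-\lambda\gamma_k)|V_{k-1}|+C\gamma_k|U_{k-1}|.$$

Iterating from $\lfloor\sqrt k\rfloor$ to $k$ gives $|V_k|=O(k^{-\lambda/(2\kappa)}+k^{-\tau/8})$. Any positive $\sigma<\min(\lambda/(2\kappa),\tau/8)$ is suitable. $\square$

The next lemma justifies the windows. Strong convexity brings two trajectories within a distance comparable to the gain. At that distance, a single disagreement about the winner can undo the contraction, so a further argument is needed.

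**Lemma 3.3.** ***Merging of the winners.*** *There are $C,\lambda_1>0$ with the following property. Let $t\ge1$, and let $(Z_k)_{k\ge t}$ follow (2), with the same samples as $X$, from an $\mathcal F_t$-measurable codebook $Z_t$. For $t<k\le2t$,*

$$\Pr\big(X_j,Z_j\in B\text{ for }t\le j<k,\ \ w(Z_{k-1},\xi_k)\ne W_k\big)\le Ct^c\exp\Big(-\lambda_1\sum_{t<j<k}\gamma_j\Big).$$

*Proof.* Put $\zeta=t^{-c}$. Consider one step from $x,z\in B$, with gain $\gamma\in[\zeta/(2\kappa),\kappa\zeta]$. Let $\delta=x-z$ and $r=|\delta|/\zeta$, and let $r'$ be the value of $r$ after the step. We may assume $r>0$.

Expand the square, and use strong convexity and Lemma 3.1. This gives a constant $C_1$ such that

$$\mathbb E\,r'^2-r^2\le\gamma(-2\lambda r^2+C_1r),\qquad \Pr(\text{the winners differ})\le C_1\gamma r.\tag{9}$$

Let $A=4C_1/p$ and $\phi(r)=(1-e^{-Ar})/A$. If the winners differ, then $\phi(r')-\phi(r)\le e^{-Ar}/A$, however large $r'$ is.

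If both winners equal $i$, only $\delta^i$ changes, and it is multiplied by $1-\gamma$. Then

$$r'\le r\Big(1-\frac{\gamma|\delta^i|^2}{2|\delta|^2}\Big).$$

By the concavity of $\phi$, (8) and (9),

$$\mathbb E\,\phi(r')-\phi(r)\le\gamma re^{-Ar}\Big(-\frac p2+\frac{C_1}A\Big)=-\frac p4\,\gamma re^{-Ar}.$$

Set $r_0=C_1/\lambda$, $\epsilon=pe^{-Ar_0}/(8C_1)$ and $\Psi(r)=\phi(r)+\epsilon r^2$. Then

$$\Psi(r)-\mathbb E\,\Psi(r')\ge\gamma\Big[\frac p4re^{-Ar}+\epsilon(2\lambda r^2-C_1r)\Big].$$

For $r\le r_0$ the bracket is at least $\epsilon(C_1r+2\lambda r^2)$. For $r\ge r_0$ it is at least $\epsilon\lambda r^2$. In both cases it is at least $\frac\epsilon2(C_1r+\lambda r^2)$. Since $\Psi(r)\le r+\epsilon r^2$, there is $\lambda_1\in(0,1)$ with

$$\mathbb E\,\Psi(r')\le(1-\lambda_1\gamma)\Psi(r).$$

Iterate this inequality from time $t$ to time $k-1$, killing the pair when either trajectory leaves $B$. Initially $\Psi\le C\zeta^{-2}$. Since $r\le C\Psi(r)$ for all $r$, the conditional probability of different winners at step $k$ is at most $C\zeta\Psi(r)$. The claim follows. $\square$

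### 3.2. Proof of Theorem 2.1

Put $\beta=\alpha\sigma/2$, and take $\theta>0$ such that

$$\theta\le\beta,\qquad(8nd+5)\theta\le c,\qquad c+2\theta<1\ \text{ if }c<1.\tag{10}$$

Consider a full epoch $(a,b]$ with $a$ large, so that $b\le a^2$. We say that a property holds *with overwhelming probability* (w.o.p.) if the probability that $E_a$ occurs and the property fails is $O(a^{-q})$ for every $q$. The bounds below are uniform, so we may intersect polynomially many such properties.

Write $\Pi_{j,k}=\prod_{j<l\le k}(I-\gamma_l\widehat H)$. For $t\in[a,b)$ and an adapted sequence $Z$, put

$$N_{t,k}(Z)=\sum_{t<j\le k}\gamma_j\Pi_{j,k}\big[G(Z_{j-1},\xi_j)-G(X_{j-1},\xi_j)-\widehat H(Z_{j-1}-X_{j-1})\big].$$

**Lemma 3.4.** *W.o.p., $\|\Pi_{j,k}\|\le1$ for all $a\le j\le k\le b$. Moreover, fix $t$, an adapted sequence $Z$ and a number $\delta\in[\rho,4a^{-\sigma}]$. Then w.o.p., for every $k\in(t,b]$,*

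$$\max_{t\le j<k}|Z_j-X_j|\le\delta\quad\Longrightarrow\quad|N_{t,k}(Z)|\le a^{-\theta/4}\delta .$$

*Proof.* Condition on $\mathcal F_{a'}$, and suppose that $|X_{a'}-x^*|\le a^{-\sigma}$. The mean of $\widehat Hu$ is the average of $(\nabla^2g)u$ over a segment within $2a^{-\sigma}$ of $x^*$. It therefore differs from $Hu$ by $O(a^{-\alpha\sigma})$. By (5), the fluctuation around the mean is $O(a^{-1/4})$ in every $L^q$. Hence the event

$$E'=\{\|\widehat H-H\|\le a^{-\beta}\}\in\mathcal F_a$$

holds w.o.p.

On $E'$ we have $\|I-\gamma_l\widehat H\|\le1-\lambda\gamma_l$ for $l>a$. This proves the first claim. It also shows that the weights $\pi_j=\gamma_j\|\Pi_{j,k}\|$ satisfy

$$\sum_j\pi_j\le1/\lambda,\qquad\max_j\pi_j\le\kappa a^{-c}.$$

Multiply the $j$-th term of $N_{t,k}(Z)$ by the indicator of the $\mathcal F_{j-1}$-measurable event

$$E'\cap\{|X_{j-1}-x^*|\le a^{-\sigma},\ |Z_{j-1}-X_{j-1}|\le\delta\}.$$

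On $E_a\cap E'$, this changes nothing when the premise of the implication holds. Now split each bracket into its conditional mean and a martingale difference.

The conditional mean is

$$\nabla g(Z_{j-1})-\nabla g(X_{j-1})-\widehat H(Z_{j-1}-X_{j-1}).$$

Both points are within $5a^{-\sigma}$ of $x^*$, so by (A3) its norm is at most $2a^{-\beta}\delta$. These terms contribute at most $2a^{-\beta}\delta/\lambda$ in total.

By Lemma 3.1, each martingale difference has conditional $q$-th moment at most $C_q\delta$. The matrices $\Pi_{j,k}$ are $\mathcal F_a$-measurable, so (5) applies to the weighted sum. Its $q$-th moment is at most

$$C_q\big[(\delta a^{-c})^{q/2}+\delta a^{-c(q-1)}\big]\le C_q'(\delta a^{-\theta/2})^q,$$

because $a^{-c}\le\delta a^{-\theta}$. By Markov's inequality and a union bound over $k$, all these sums are at most $\delta a^{-\theta/3}$ w.o.p. Since $\theta\le\beta$, the two contributions add up to at most $\delta a^{-\theta/4}$ for large $a$. $\square$

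*Proof of Theorem 2.1.* The output is exact by (3). We first bound the cost of an epoch, and then show that the sequential fallback is rarely used.

**Cost of an epoch.** Apart from the tables and the fallback, an epoch consists of a bounded number of layers of independent constant-cost evaluations and prefix computations. Each index lies in at most two windows. This part takes time $O(\log b)$ and work $O(b)$.

Each $\Gamma_j$ has $O(a^{8nd\theta})$ points. By (10), the tables of one window take time $O(\log a)$ and work

$$O(m\,a^{8nd\theta}\log a)=O(a^c).$$

Each point of a path is found with $O(\log m)$ lookups, from the binary expansion of its position. There are at most $1+b/\ell$ windows, so tables and paths take work $O(b)$ in total.

Thus an epoch always takes work $O(b)$, and it takes time $O(\log b)$ unless it falls back. Over all epochs, $\sum b=O(K)$ and $\sum\log b=O(\log K)$. This proves assertion 1.

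**The prediction is accurate.** Subtracting (2) from (4) gives

$$Y^{(r+1)}_k-X_k=-N_{a,k}(Y^{(r)}).$$

On $E_a$ we have $|Y^{(0)}_k-X_k|\le2a^{-\sigma}$. Every $Y^{(r)}$ is adapted. Apply Lemma 3.4 for $r=0,\dots,J-1$ with $\delta=\max(\rho,2a^{-\sigma-r\theta/4})$. Since $J\theta\ge4$, w.o.p.

$$\max_{a\le k\le b}|Y_k-X_k|\le\rho.\tag{11}$$

**The reduced recursion is a CLVQ.** Fix a window starting at $t$. Let $Z$ be the CLVQ started from $Y_t$ at time $t$. It is adapted, and

$$Z_k-X_k=\Pi_{t,k}(Y_t-X_t)-N_{t,k}(Z).$$

Apply Lemma 3.4 with $\delta=2\rho$. By (11) and induction on $k$, w.o.p.

$$|Z_k-X_k|\le\rho+2\rho a^{-\theta/4}\le2\rho,\qquad|Z_k-Y_k|\le3\rho\tag{12}$$

throughout the window. In particular, $X$, $Y$ and $Z$ stay in $B$.

By (1), $Z_{k-1}$ and $Y_{k-1}$ have the same winner at every index that is not ambiguous. The reduced recursion therefore coincides with $Z$.

**The table procedure does not abort.** When $Y_{k-1}\in B$, the index $k$ is ambiguous with conditional probability at most $C\rho$. Since $\ell\rho=O(a^{3\theta})$, (6) shows that w.o.p. each window has at most $m$ ambiguous indices.

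Put $\eta=mh\sqrt{nd}=O(a^{-c-3\theta})$, so that $\eta\le\rho$ for large $a$. Call $k$ *critical* if $\mu(Z_{k-1},\xi_k)\le2\eta$.

Consider an attempt, up to and including its first wrong label. Before that label, the rounded path and $Z$ undergo the same $1$-Lipschitz maps, and there are at most $m$ roundings. So their distance is at most $\eta$. By (12), the path has not reached the sink. By (1), the first wrong label occurs at a critical index.

Different attempts fail at different indices. Hence an abort requires at least $J$ critical indices in the window. When $Z_{k-1}\in B$, the index $k$ is critical with conditional probability at most $C\eta$, and $\ell\eta=O(a^{-\theta})$. By (6), $J$ such indices occur with probability

$$O(a^{-J\theta})=O(a^{-4}).$$

Summed over all windows, this is $O(a^{-2})$.

**The retained labels are correct.** The first window starts from $Y_a=X_a$, so its labels are the true winners. If $c=1$, then $\ell\ge b$ and there is no other window.

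If $c<1$, then $2\ell\le a$ for large $a$, by (10). Thus Lemma 3.3 applies in every window. For $k>t+\ell$,

$$\sum_{t<j<k}\gamma_j\ge\kappa^{-1}\ell\, b^{-c}\ge a^\theta/(2\kappa).$$

Hence w.o.p. every retained label equals $W_k$.

**Conclusion.** The probability that $E_a$ occurs and one of these properties fails is $O(a^{-2})$. By the Borel–Cantelli lemma and Lemma 3.2, almost surely on $\{X_k\to x^*\}$ they hold in all but finitely many full epochs.

They also hold when such an epoch is truncated at $K$, since all the sequences involved are then restrictions of the full ones. The total time spent in fallbacks is therefore bounded by a finite random variable that does not depend on $K$. This proves assertion 2.

**Lower bounds.** Partition the inputs according to $(W_1,\dots,W_K)$ and the outcomes of all comparisons and integer parts made by the algorithm. There are countably many parts. Since $\mathbb P$ has a density, the input almost surely lies in a part of positive Lebesgue measure.

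On such a part, each output coordinate is a fixed rational function of the sample coordinates. It involves at most $2^t$ of them if the time is $t$, and at most $s+1$ of them if the work is $s$.

Some codeword wins at least $K/n$ samples. Since $0<\gamma_k<1$, its final first coordinate is an affine function with at least $K/n$ nonzero coefficients. Rational functions that agree on a set of positive measure are identical, which gives both bounds. $\square$

## 4. About the CLVQ without a convergence assumption

Theorem 2.1 says nothing about the transient phase or about degenerate limits. For these we use a simpler scheme, whose first round is the competitive phase of an ACLVQ with one batch of size $K$.

**Relabelling scheme.**

1. Put $v^1_k=w(X_0,\xi_k)$ for all $k\le K$.
2. Given $v^r$, compute $X^{[v^r]}$ from $X_0$. Put $v^{r+1}_k=w(X^{[v^r]}_{k-1},\xi_k)$ for all $k\le K$.
3. Repeat step 2 until no label changes.

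This is a Picard iteration, as in [8, 14]. A round takes time $O(\log(Knd))$ and work $O(Knd)$. Let $R$ be the first $r$ with $v^r=W$. By (3), one more round detects that the labels are exact.

Close codewords make the winners sensitive to errors. We measure this by

$$S(x)=\sum_{i<l}|x^i-x^l|^{-1}.$$

**Theorem 4.1.** ***Nonasymptotic bound.*** *Let $\mathbb P$ be carried by a convex set $\Omega$ of diameter $\Delta<\infty$. Suppose that every slab of width $t$ has probability at most $Mt$, for all $t>0$. Let $X_0\in\Omega^n\cap\mathcal O$, and take any deterministic gains in $(0,1)$. With $T=\sum_{k\le K}\gamma_k$ and $\gamma_{\min}=\min_{k\le K}\gamma_k$,*

$$\mathbb E R\le6+2\log\frac T{\gamma_{\min}}+22\,M\Delta^2\,T\Big(S(X_0)+\frac{n^2MT}4\Big).$$

*In particular, $\mathbb ER=O(\log^2K)$ for gains of order $1/k$.*

The following lemma removes the need to assume that the trajectory stays in a compact subset of $\mathcal O$.

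**Lemma 4.1.** *Under the same assumptions, $X_k\in\Omega^n\cap\mathcal O$ almost surely, and*

$$\mathbb E\,S(X_k)\le S(X_0)+\binom n2M\sum_{j\le k}\gamma_j .$$

*Proof.* The codewords stay in $\Omega$ by convexity. Fix $i\neq l$. Let $s=|x^i-x^l|$, and let $s'$ be this distance after one step with gain $\gamma$.

If $i$ wins, then $u=\langle\xi-x^i,x^i-x^l\rangle/s\ge-s/2$ and $s'\ge s+\gamma u$. The case where $l$ wins is symmetric. Hence $s'\ge s(1-\gamma/2)>0$, and so $1/s'-1/s\le\gamma/s$.

Moreover, $s'<s$ is possible only if $\xi$ lies between the hyperplanes orthogonal to $x^i-x^l$ through the two codewords. This slab has probability at most $Ms$. Thus $\mathbb E(1/s')-1/s\le M\gamma$. Sum over pairs and steps. $\square$

*Proof of Theorem 4.1.* Let $\|x\|_1=\sum_i|x^i|$ and $\chi^r_k=\mathbf 1_{\{v^r_k\ne W_k\}}$. A correct label does not increase $\|X^{[v^r]}-X\|_1$. A wrong label at step $k$ increases it by at most $2\Delta\gamma_k$. Therefore

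$$\|X^{[v^r]}_k-X_k\|_1\le2\Delta\sum_{j\le k}\gamma_j\chi^r_j .$$

Let $x\in\Omega^n\cap\mathcal O$ and $\xi\in\Omega$. Suppose that the winners for $x$ and $y$ form the pair $\{i,l\}$. By (1) and (7), $\xi$ lies in a slab of width

$$2\Delta\,\frac{|x^i-y^i|+|x^l-y^l|}{|x^i-x^l|}.$$

Summing over pairs, the winners differ with probability at most $2M\Delta S(x)\|x-y\|_1$.

Each $X^{[v^r]}$ is adapted. With $L_k=4M\Delta^2S(X_{k-1})$, we get

$$\mathbb E(\chi^{r+1}_k\mid\mathcal F_{k-1})\le L_k\sum_{j<k}\gamma_j\chi^r_j .$$

Let $A_k=\sum_{j\le k}\gamma_jL_j$, which is $\mathcal F_{k-1}$-measurable, and put $Q_r=\mathbb E\sum_k\gamma_ke^{-eA_k}\chi^r_k$. Comparison with an integral gives

$$\sum_{k>j}\gamma_kL_ke^{-eA_k}\le e^{-1}e^{-eA_j}.$$

Hence $Q_{r+1}\le Q_r/e$. Since $Q_1\le T$,

$$\mathbb E\big[e^{-eA_K}\mathbf 1_{\{R>r\}}\big]\le\frac T{\gamma_{\min}}\,e^{1-r}.$$

Put $\Theta=2eA_K+2\log(T/\gamma_{\min})$. Then

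$$\mathbf 1_{\{R>r\}}\le\mathbf 1_{\{r<\Theta\}}+\mathbf 1_{\{R>r\}}e^{(r-\Theta)/2}.$$

Taking expectations and summing over $r\ge1$,

$$\mathbb ER\le1+\mathbb E\Theta+\sum_{r\ge1}e^{1-r/2}\le6+\mathbb E\Theta .$$

Lemma 4.1 gives $\mathbb EA_K\le4M\Delta^2T\,(S(X_0)+n^2MT/4)$. Since $8e<22$, the theorem follows. $\square$

## 5. Concluding remarks

Under the assumptions of Theorem 2.1, the whole CLVQ trajectory has the same orders of time and work as the computation of one average of its $K$ samples. Asymptotically, the averaging of the ACLVQ is therefore not needed for parallelism.

This is a complexity result in exact real arithmetic, and we report no experiments. The tables grow exponentially with $nd$, and the value of $K$ from which the bound applies may be very large. The relabelling scheme has no tables and is the more natural one to implement.

Assumption (A3) excludes rotation-invariant sources such as $N(0,I_2)$, because rotating a codebook does not change its distortion. Lemma 3.3 does not cover this neutral direction. We leave open whether logarithmic time with linear work is possible for such sources.

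## Appendix A. Arbitrary samples: a P-completeness result

In the worst case, the sequential character noted in [18] is real, unless $\mathrm P=\mathrm{NC}$.

**Proposition A.1.** *Given $n$, $d$, a rational initial codebook, rational samples and a rational constant gain, deciding whether the CLVQ moves a given codeword is P-complete. This remains true when the sum of the gains is $1/40$.*

*Proof.* Direct simulation takes polynomial time. For hardness we use the fact that evaluating a circuit of NOR gates is P-complete [9]. Number the gates $1,\dots,K$ in topological order. Gate $t$ has a set $I(t)$ of at most two earlier gates as inputs, and a gate without inputs has value $1$.

Let $e_0,\dots,e_K$ be the canonical basis of $\mathbb R^{K+1}$. Take $n=K$, $\gamma=1/(40K)$, $X_0^t=e_t$ and

$$\xi_t=e_0+(1+\gamma/4)e_t+\sum_{s\in I(t)}e_s .$$

This is a logarithmic-space construction. The winner at step $t$ minimizes the score $|x-\xi_t|^2-|\xi_t|^2$. An unmoved codeword $e_s$ has score $-1-\gamma/2$ if $s=t$, score $-1$ if $s\in I(t)$, and score $1$ otherwise.

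A moved codeword has the form $e_s+u(\bar\xi-e_s)$, where $\gamma\le u\le1/40$ and $\bar\xi$ is a convex combination of samples. Its score differs from that of $e_s$ by

$$-2u\langle\bar\xi-e_s,\xi_t-e_s\rangle+u^2|\bar\xi-e_s|^2 .$$

Both vectors in the inner product have norm at most $4$. If $s\in I(t)$, the inner product is at least $1$, so the score is at most $-1-2u+16u^2\le-1-\gamma$. If $s\notin I(t)\cup\{t\}$, the score is at least $1-32u>0$.

Suppose that, before step $t$, the moved codewords are exactly those of the earlier gates with value $1$. If no input of gate $t$ has value $1$, codeword $t$ wins. Otherwise an input that has already moved wins. By induction, codeword $K$ moves if and only if gate $K$ has value $1$. $\square$
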